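# A Little Graph Learning Is Optimal in Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider causal bandits with $n$ observed $\ell$-valued variables, an unknown graph, and interventions on at most $m$ variables. When the number $k$ of reward parents is unknown, Shahverdikondori, Etesami and Kiyavash left a factor $n/m$ between their upper and lower regret bounds. We close this gap. Under their assumption $\ell=\Omega(m)$, we determine the entire Pareto frontier up to logarithmic factors for every $m\ne3$. For $m=3$ an extra constraint appears, and we determine the frontier for each fixed $\ell\ge3$. Our algorithm certifies a small set that contains a parent, and we prove that reward-only subsampling cannot match it. We also quantify the regret cost of identifying all parents, and we improve the known-$k$ upper bound exponentially for small alphabets when $m$ is close to $k$.

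## 1 INTRODUCTION

In a multi-armed bandit, an agent must learn which action is best while paying for each worse action it tries [LS20]. In a causal bandit [LLR16], the actions are interventions on a causal model, and the agent sees every variable as well as the reward. If the graph is unknown, the agent must also decide how much of it to learn.

Shahverdikondori, Etesami and Kiyavash [SEK26] showed that identifying the reward's parents can conflict with low regret. Their algorithms ignore the graph and run a standard bandit method on randomly drawn interventions. For unknown $k$, their guarantee is a factor $n/m$ above their lower bound. We show that this loss is real for such algorithms, and that learning a small part of the graph removes it.

The paper contains three results.

- **Unknown parent size (main result).** Theorems 5.2 and 5.4 describe the achievable regret vectors. For $m\neq3$, one point of the frontier improves Theorem 5.3 of [SEK26] by a factor $n/m$ for all $3\le k\le m$ at once. Up to logarithms, it is no worse for any other $k$.
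- **Price of identification.** Theorem 3.4 extends the trade-off of [SEK26] from $m=k$ to all $2\le k\le m$, with nearly matching bounds. Even constant confidence can force nearly linear regret.
- **Known parent size.** For $m=k\le n/2$, Theorem 4.1 gives the minimax rate for every alphabet. For binary variables the gain is $2^{k/2}$.

The table shows regret divided by $\sqrt T$, without logarithms, for fixed $\ell$ and fixed $m\ge4$.

| | $k=1$ | $k=2$ | $k=3$ | $4\le k\le m$ |
|---|---|---|---|---|
| Minimax, $k$ known | $n^{1/2}$ | $n$ | $n^{3/2}$ | $n^{k/2}$ |
| [SEK26], $k$ unknown | $n^{1/2}$ | $n^{3/2}$ | $n^{5/2}$ | $n^{k-1/2}$ |
| This paper, $k$ unknown (Pareto optimal) | $n^{1/2}$ | $n$ | $n^{3/2}$ | $n^{k-3/2}$ |

### 1.1 Related Work

**Causal Bandits.** The model and the basic lower-bound construction are from [SEK26]. Earlier methods for finding parents assume identifiable ancestral effects [KEK23] or an additive reward [MAC23]. Our test needs neither.

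Section 4 uses exponential weights with specialists [ACFS02, FSSW97] and the overlap measure of McMahan and Streeter [MS09]. Bounds of that kind normally require known interventional distributions [ECMR24, DLOS27]. Ours does not, because an intervention fixes the coordinates it sets.

**Adaptivity to Unknown Parameters.** The adaptive algorithm of [SEK26] follows Zhu and Nowak [ZN20]. Ji et al. [JDZZG26, JDZG27] recently settled the minimax regret of unstructured bandits with many optimal arms. Their result removes the logarithms from the known-$k$ upper bound of [SEK26], but leaves the gaps studied here. A different causal Pareto frontier is found in [LAR24].

We borrow random action lists from [ZN20, SEK26] and successive elimination from [EMM06]. Abandoning a model that exceeds its promised regret is an idea from [APP20, PDGB20].

## 2 PRELIMINARIES AND PROBLEM SETUP

The variables $X_1,\dots,X_n$ take values in $[\ell]$, where $\ell\ge2$. Each is a function of its predecessors in an unknown topological order and of its own independent noise. The reward $Y$ has no children, and its parent set is $\mathrm{Pa}_Y$. The agent knows $n,\ell,m$ and the horizon $T\ge2$.

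**Action:** A *pattern* $h=(p,s)$ assigns values $s$ to a set $p\subseteq[n]$, and its size is $|p|$. A vector $x$ *matches* $h$ if $x_p=s$. Actions are patterns of size at most $m$, applied as hard interventions.

Let $\mathsf U$ be the uniform law on actions of size exactly $m$. Let $\mathsf U_P$ be $\mathsf U$ conditioned on intervening on all of the set $P$, and let $\mathsf U_h$ be $\mathsf U$ conditioned on extending the pattern $h$. For $i,k\le m$, put
$$\rho_i=\frac{n-i+1}{m-i+1},\qquad \rho=\frac nm,\qquad N_k=\ell^k\frac{\binom nk}{\binom mk}=\ell^k\rho_1\cdots\rho_k,\qquad \kappa_k=\Big(1-\frac1\ell\Big)^k .$$
Then $\rho\le\rho_i\le i\rho$. A draw from $\mathsf U$ extends a given pattern of size $k$ with probability $1/N_k$. For $k>m$, put $N_k=N_m$ and $\kappa_k=\kappa_m$.

**Reward:** After acting, the agent observes $(X,Y)$. Under action $a$, the reward is 1-sub-Gaussian with mean $\mu_a\in[0,1]$. Some action of size exactly $m$ attains $\mu^*=\max_a\mu_a$ [SEK26, Lemma 2.1].

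If $|\mathrm{Pa}_Y|\le m$, every parent configuration is an action. Given $X=x$, the reward is then 1-sub-Gaussian with a mean $r(x)\in[0,1]$, and $\mu^*=\max r$. In this case define
$$g=\max r-\min r,\qquad D(p)=\min_f\max_x|r(x)-f(x_p)|.$$
Note that $g=2D(\emptyset)$, and that $D(p)$ does not increase when $p$ grows.

**Regret:** Let $\mathcal E_k$ be the class of instances with at most $k$ reward parents. For a given policy, $R_k$ is the supremum over $\mathcal E_k$ of $\mathbb E\sum_{t\le T}(\mu^*-\mu_{a_t})$.

The symbols $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ and $\lesssim$ hide absolute constants and fixed powers of $\log(n\ell T)$.

## 3 THE PRICE OF GRAPH LEARNING

To show that a set $p$ misses a parent, it suffices to find two outcomes that agree on $p$ and have different mean rewards. We do not need to set all of $p$ in either experiment. One experiment sets part of $p$, the other sets the rest, and acyclicity makes the outcomes agree for some choice of values.

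**Definition 3.1 (Probe).** A *probe* $(b,b',p_1,p_2)$ of a set $p$ consists of patterns $b=(P,z)$ and $b'=(P',z')$ and a partition $p=p_1\sqcup p_2$. We require $P\cap p_1=P'\cap p_2=\emptyset$, $|P|+|p_1|\le m$ and $|P'|+|p_2|\le m$.

For $s\in[\ell]^p$, let $(X^s,Y^s)$ and $(\tilde X^s,\tilde Y^s)$ be independent outcomes of actions drawn from $\mathsf U_{b\cup s_{p_1}}$ and $\mathsf U_{b'\cup s_{p_2}}$. The *value* of the probe is
$$\theta=\sum_s\mathbb E\big[\mathbf 1\{X^s_p=\tilde X^s_p=s\}(Y^s-\tilde Y^s)\big].$$

**Lemma 3.2 (Collision Lemma).** *Suppose $|\mathrm{Pa}_Y|\le m$.*

*(a) There are random vectors $X$ and $\tilde X$, matching $b$ and $b'$ respectively, with $X_p=\tilde X_p$ and $\theta=\mathbb E[r(X)-r(\tilde X)]$. In particular, $\theta=0$ if $\mathrm{Pa}_Y\subseteq p$.*

*(b) If $b'$ is empty and $\theta_z$ is the value for $b=(P,z)$, then*
$$D(P\cap p)\le(2|P|+1)D(P)+|P|\max_z|\theta_z|.$$

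*(c) Take two independent samples of $S_1$ and $S_2$ rounds, each with i.i.d. actions. Suppose that, for every $s$, an action of the first sample extends $b\cup s_{p_1}$ with probability $1/M_1$, and then has conditional law $\mathsf U_{b\cup s_{p_1}}$. Suppose the same of the second sample, with $b'\cup s_{p_2}$ and $M_2$. Put $\sigma^2=M_1/S_1+M_2/S_2$. For each integer $\Lambda\ge1$ there is an estimate $\hat\theta$, equal to $0$ when $\sigma>1$, such that*
$$\mathbb P\big(|\hat\theta-\theta|>18\sqrt\Lambda\,\sigma\big)\le e^{-\Lambda}.$$

Call the estimate *accurate* if its error is at most $18\sqrt\Lambda\sigma$. The probe *rejects* $p$ if $|\hat\theta|>18\sqrt\Lambda\sigma$. An accurate probe never rejects a superset of $\mathrm{Pa}_Y$. If it does not reject, then $|\theta|\le36\sqrt\Lambda\sigma$.

**The procedure Fit$(j,S)$, for $j\le m$.** Collect two samples of $S$ rounds from $\mathsf U$. Run the probes $((P,z),\emptyset,\emptyset,p)$ for all $z$, $1\le|P|\le j$ and $|p|\le j$. The sets $p$ that are never rejected are the *survivors*. A variable is *pinned* if survivors exist and all of them contain it.

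The *influence* of variable $i$ is the largest change in $r$ obtained by changing $x_i$ alone.

**Lemma 3.3.** *Let $\varepsilon_j(S)=51j\sqrt{\Lambda N_j/S}$. On $\mathcal E_j$, with accurate probes, $\mathrm{Pa}_Y$ survives and every survivor $p$ has $D(p)\le\varepsilon_j(S)$. Every pinned variable is a parent, and every parent of influence above $2\varepsilon_j(S)$ is pinned. If nothing is pinned, then $g\le2j\varepsilon_j(S)$.*

Let $\mathcal E_{k,\gamma}\subseteq\mathcal E_k$ consist of the instances whose parents all have influence at least $\gamma$.

**Theorem 3.4 (Identification-Regret Trade-Off).** *Let $2\le k\le m$, $0<\gamma\le1$ and $0<\delta\le1/8$.*

1. *Suppose a policy outputs $\mathrm{Pa}_Y$ with error probability at most $\delta$ throughout $\mathcal E_{k,\gamma}$. On some instance of this class its regret is at least*
$$\frac{2\kappa_kN_k}{\rho\gamma^2}\log\frac1{4\delta}.$$
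2. *Let $\Lambda=\lceil Ck\log(n\ell T/\delta)\rceil$, where $C$ is a large absolute constant. If $T\ge Ck^2\Lambda N_k/\gamma^2$, some policy has error at most $\delta$ on this class, with regret*
$$O\Big(k^4\Lambda\Big(\frac{N_k}{\rho\gamma^2}+\frac{N_k}{\gamma}\Big)+\sqrt{T\ell^k\log T}\Big).$$

For $\gamma\le1/\rho$, the identification terms agree up to $\kappa_k$, powers of $k$ and logarithms. Taking $\delta=e^{-T^\alpha}$ gives the $\Omega(T^\alpha)$ rate of [SEK26, Theorem 3.2].

The theorem also applies at constant confidence. Fix $n,\ell,m,k$, and take $\delta=1/8$ and $\gamma^2$ a large multiple of $(\log T)/T$. Identification is then possible, but it forces regret $\Omega(T/\log T)$.

## 4 KNOWN PARENT SIZE

### 4.1 Lower Bound

By [SEK26, Theorem 4.1], every policy has $R_k=\Omega(\min\{T,\sqrt{T\kappa_kN_k}\})$. Subsampling gives $O(\sqrt{TN_k})$ [SEK26, JDZG27]. For fixed $\ell$, the gap is exponential in $k$.

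### 4.2 Algorithm and Upper Bound

Let $k\le m$, and set
$$V=(k+1)N_k\,\mathbb P\big(\mathrm{Bin}(m,1-1/\ell)\ge k\big),\qquad \Lambda=k\log(n\ell)+\log T,$$
$$\eta=\sqrt{\Lambda/(VT)},\qquad Z=14\sqrt{\Lambda VT}.$$

A *run with target $c$* starts with weight $w_h=1$ on each pattern $h$ of size $k$. In each round it draws $h$ in proportion to the weights and plays an action from $\mathsf U_h$.

Let $W$ be the share of the weight on patterns that the outcome $X$ matches. Put $\lambda=\eta/W$ if $W\ge\eta$, and $\lambda=0$ otherwise. Each matched weight is then multiplied by $\exp(\lambda(Y-c)+\lambda^2/2)$.

**Algorithm 1**

1. Start with $I=[0,1]$.
2. While $|I|>1/T$, start a run whose target $c$ is the midpoint of $I$, for at most $\lceil8Z/|I|\rceil$ rounds.
   - If the run's sum of $c-Y$ ever exceeds $Z$, abort it and delete the upper half of $I$.
   - Otherwise, delete the lowest quarter of $I$.
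3. Spend the remaining rounds on a run with target $\min I$.

**Theorem 4.1 (Known $k$ Upper Bound).** *If $k\le m$ and $k\le(1-1/\ell)(n+1)$, Algorithm 1 has $R_k=O(\sqrt{\Lambda VT}\log T)$.*

**Remark 4.2.** For $m=k$ we have $V=(k+1)\kappa_kN_k$. The proof also gives $V\ge\ell^k$, so $k=O(\log T)$ whenever $\kappa_kN_k\le T$. Under the theorem's condition, the minimax regret at $m=k$ is therefore
$$\tilde\Theta\Big(\min\Big\{T,\sqrt{T(\ell-1)^k\tbinom nk}\Big\}\Big).$$
For example, with $\ell=2$, $n=2k$ and $T=8^k$, the earlier bound is $\tilde O(T)$ and the new one is $\tilde O(T^{5/6})$.

## 5 UNKNOWN PARENT SIZE

We now ask which vectors $(R_1,\dots,R_n)$ a single policy can achieve.

**Definition 5.1 (Admissible Vector).** A vector $0<B_1\le\dots\le B_n\le T$ is *admissible* if the following hold for every $k$ with $B_k<T$:

- (C1) $B_k^2\ge TN_k$.
- (C2) $B_1B_k\ge TN_k/\rho$, if $k\le m$.
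- (C3) $B_1B_k\ge TN_k$, if $k>m$.
- (C4) $B_1B_3^2\ge T^{3/2}N_3\sqrt{N_2}$, if $k=m=3$.

### 5.1 Lower Bounds

**Theorem 5.2 (Unknown $k$ Lower Bound).** *Fix any policy and any $k$ with $R_k\le T/16$. Then (C1)–(C3) hold for $R$ in place of $B$, with their right sides multiplied by $\kappa_k/256$. If $\ell\ge3$, so does (C4), with its right side multiplied by $c/\ell$ for an absolute constant $c>0$.*

The bounds (C1) and (C2) are due to [SEK26], and we reprove them for completeness. The bounds (C3) and (C4) are new.

Call a policy *blind* if it plays only i.i.d. draws from $\mathsf U$, treats them as separate unlabeled arms, and uses only their rewards. Algorithm 2 of [SEK26] is of this form. The next bound adapts the argument of [ZN20].

**Proposition 5.3 (Blind Policies).** *If $\ell\ge3$, $k\le m$ and $R_k\le T/16$, a blind policy has $R_1R_k\ge TN_k/256$.*

### 5.2 Algorithm and Upper Bound

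Fix an admissible $B$. Let $K$ be the largest $k\le\min(m+1,n)$ with $B_k<T$. If there is none, any policy will do. Set $\Lambda=\lceil C\log^2(n\ell T)\rceil$ and $\Gamma=\Lambda^{C}$ for a large absolute constant $C$. The algorithm keeps a lower confidence bound $\underline\mu$ on $\mu^*$, initially $0$.

**Elim$(L,u)$.** For $q=1,\dots,u$, play each remaining entry of the list $L$ once. Then discard the entries whose empirical mean is more than $2\xi_q$ below the largest, where $\xi_q=\sqrt{2\Lambda/q}$. At the end, return the remaining entry with the largest empirical mean $\hat\mu$, and set $\underline\mu\leftarrow\max(\underline\mu,\hat\mu-\xi_u)$.

We use two kinds of list at level $k$:

- The *full list* has $\lceil\Lambda N_k\rceil$ fresh draws from $\mathsf U$.
- The *short list for $H$* has $\lceil\Lambda N_k/\rho\rceil$ fresh draws from $\mathsf U_{\{i\}}$ for each $i\in H$.

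A nonempty set $H$ is *certified* at level $k$ if every $k$-set disjoint from $H$ has been rejected.

**Audit$(j,k,t)$, for $j<k$.** Put
$$u=\lfloor t^2/B_k^2\rfloor,\qquad S=\lceil N_kt^2/B_k^2\rceil .$$
The audit builds a level-$k$ list $L$ as below, then runs Elim$(L,u)$ if $u\ge1$. Each pair $(j,k)$ keeps its own certified set and stored variable between calls.

*Case I: $k=m+1$.* Use the full list.

*Case II: $j\ge2$ and $k\le m$.* If no set is certified yet, do the following.

1. Run Fit$(j,S)$ and pad a survivor to a $j$-set $H$. If there is no survivor, take any $j$-set.
2. Collect $S$ rounds from $\mathsf U_H$ and $S$ rounds from $\mathsf U$.
3. For each $k$-set $p$ disjoint from $H$, fix a partition with $|p_1|=\min(2,k-j)$. Run the probes $((H,z),\emptyset,p_1,p_2)$ for all $z$.

Use the short list for $H$ if $H$ is certified, and the full list otherwise.

*Case III: $j=1$ and $k\le m$.* If no variable is stored, run Fit$(1,t)$ and store the pinned variable, if there is one. If there is still none, use the full list.

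Otherwise let $i$ be the stored variable. Run Elim on the $\ell$ actions $do(X_i=v)$ with parameter $\lceil t/\ell\rceil$, and call the returned value $v^+$. Continue as follows.

- If $k<m$, use the short list for $\{i\}$ together with $\lceil(k+1)\Lambda N_k\rceil$ draws from $\mathsf U_{(i,v^+)}$.
- If $k=m$ and $\{i\}$ is already certified, use its short list.
- If $k=m$ and $\{i\}$ is not yet certified:
  1. Play each $do(X_i=v)$ for $\lceil S/\ell\rceil$ rounds, and let $v^-$ be the empirically worst value.
  2. Collect $t$ rounds from $\mathsf U_{(i,v^+)}$ and $S$ rounds from $\mathsf U_{(i,v^-)}$.
  3. For each $m$-set $p\not\ni i$, fix a partition with $|p_1|=\min(2,m-1)$ and run the probe $((i,v^+),(i,v^-),p_1,p_2)$.
  4. Use the short list for $\{i\}$ if it is now certified, and the full list otherwise.

**Algorithm 2**

For stages $j=1,\dots,K$, until $T$ rounds have been played:

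1. For $t=1,2,4,\dots,2^{\lfloor\log_2T\rfloor}$, make one *pass*: run Audit$(j,k,t)$ for $k=j+1,\dots,K$.
2. Run Elim on a full list of level $j$ with parameter $\lceil T/N_j\rceil$. Then keep playing its output.

A stage $j<K$ is interrupted, and the next begins, as soon as the sum of $\underline\mu-Y$ over its rounds exceeds $\Gamma B_j$. Each summand uses the value of $\underline\mu$ at the start of its round.

**Theorem 5.4 (Unknown $k$ Upper Bound).** *For all $n,\ell,m,T$ and every admissible $B$, Algorithm 2 has $R_k=\tilde O(B_k)$ simultaneously for all $k\in[n]$.*

**Proof Sketch:** Stage $j$ assumes there are $j$ parents. Its audits keep $\underline\mu$ close to $\mu^*$ even when there are more, so a wrong assumption is dropped before it becomes expensive. When the assumption is right, the audits are cheap for one of two reasons. While certification fails, Lemma 3.2 shows that $g$ is small, so every action is nearly optimal. Once it succeeds, the list shrinks by a factor of about $\rho$.

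Suppose $m\ne3$ and $\ell=\Omega(m)$. Theorem 5.2 shows that $(\min\{T,C'R_k\})_k$ is admissible for every policy, for a constant $C'$. Hence **the achievable regret vectors are exactly the admissible ones, up to logarithmic factors.** The same holds for $m=3$ and each fixed $\ell\ge3$.

Taking $B_1=\sqrt{TN_1}$ and the smallest admissible remaining entries gives the following.

**Corollary 5.5 (Pareto Optimality).** *Let $m\ne3$. A single policy achieves*
$$R_k=\tilde O\Big(\sqrt{TN_k}+\frac mn\,N_k\sqrt{T/N_1}\Big)\quad(k\le m),\qquad R_k=\tilde O\big(N_k\sqrt{T/N_1}\big)\quad(k>m).$$
*If $\ell=\Omega(m)$, every policy with $R_1=\tilde O(\sqrt{TN_1})$ has $R_k$ at least the minimum of $T$ and this bound, up to logarithmic factors.*

Theorem 5.3 of [SEK26] gives $\tilde O(N_k\sqrt{T/N_1})$ for all $k$. By Proposition 5.3, for $\ell\ge3$ no blind policy with the same $R_1$ does better.

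For $m=k=3$ and fixed $\ell\ge3$, constraint (C4) makes the optimal entry $n^{7/4}\sqrt T$, compared with $n^{5/2}\sqrt T$ in [SEK26].

## 6 DISCUSSION AND FUTURE WORK

Finding every parent can cost nearly linear regret, while ignoring the graph costs a factor $n/m$ in adaptation. Certifying a small set that meets the parent set avoids both costs.

Three questions remain open.

- When $\ell$ is much smaller than $k$, a factor $\kappa_k$ separates Theorems 5.2 and 5.4. Section 4 removes it only for known $k$ with $m$ close to $k$.
- For $m=3$, we have not determined the dependence of (C4) on $\ell$, or whether (C4) is needed for binary variables.
- Our algorithms enumerate patterns, so they are not computationally efficient, and we have not optimized their logarithmic factors. Practical versions would be valuable.

# Supplementary Materials

## A OMITTED PROOFS

### A.1 Additional Notation and Helper Lemmas

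The *cost* of a set of rounds is the sum of $\mu^*-\mu_a$ over them.

**Lemma A.1 (Elimination).** *Suppose every empirical mean of $q$ plays in Elim$(L,u)$ is within $\xi_q$ of its true mean. Then the update preserves $\underline\mu\le\mu^*$. If $L$ contains an optimal action, each entry costs at most $8\sqrt{\Lambda u}$. In that case, both the new $\underline\mu$ and the mean of the output are at least $\mu^*-2\xi_u$.*

*Proof.* The output has mean at least $\hat\mu-\xi_u$, which gives the first claim. An optimal entry is never discarded, so $\hat\mu\ge\mu^*-\xi_u$. An entry played $q\ge2$ times survived step $q-1$, so its gap is at most $4\xi_{q-1}$. Finally, $4q\xi_{q-1}\le8\sqrt{\Lambda q}$. ∎

All lower bounds use Gaussian rewards of variance one. They compare a base instance, with mean function $r_0$, to alternatives indexed by patterns $h\in\mathcal H$. The variables $X$ have the same deterministic mechanisms in all of these instances. Unless stated otherwise, each variable equals $1$ when it is not intervened on.

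Let $T_h$ count the rounds in which $X$ matches $h$. Let $\mathrm{KL}_h$ be the divergence from the base law of the history to its law under alternative $h$. By the chain rule [LS20, Lemma 15.1],
$$\mathrm{KL}_h=\tfrac12\,\mathbb E_0\sum_t\big(r_0(X^{(t)})-r_h(X^{(t)})\big)^2.$$
We write $\operatorname{avg}$ for the average over $\mathcal H$.

**Lemma A.2 (Change of Measure).** *Let $\Delta=8R_k/T$. Suppose each alternative $h$ lies in $\mathcal E_k$, and that under it every round not matching $h$ costs at least $\Delta$. If $\operatorname{avg}\mathbb E_0T_h\le T/2$, then $\operatorname{avg}\mathrm{KL}_h>1/8$.*

*Proof.* Otherwise, the Pinsker and Jensen inequalities give $\operatorname{avg}\mathbb E_hT_h\le3T/4$. Then $R_k\ge T\Delta/4=2R_k$. But $R_k>0$, since no first action is optimal throughout $\mathcal E_1$. ∎

For $k\le m$, let $\mathcal H_k$ be the set of patterns of size $k$ that involve variable 1 and never use the value 1. This family comes from [SEK26]. It has $(\ell-1)^k\binom{n-1}{k-1}$ members, and an outcome matches at most $\binom{m-1}{k-1}$ of them. An outcome with $X_1=1$ matches none. Hence
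$$\operatorname{avg}\mathbb E_0T_h\le\frac{\rho}{\kappa_kN_k}\,\mathbb E_0\#\{t:X_1^{(t)}\ne1\}.\tag{1}$$

### A.2 Proofs of Section 3

**Proof of Lemma 3.2.** (a) A draw from $\mathsf U_{b\cup s_{p_1}}$ consists of the prescribed assignments and some extra ones. The law of the extra assignments does not depend on $z$ or $s$. The same is true in the second experiment. Let $\omega$ collect the extra assignments and the noises of $X$ in both experiments, and use the same $\omega$ for all $s$ and $z$.

Given $\omega$, exactly one $s$ satisfies $X^s_p=\tilde X^s_p=s$. To see this, go through the variables in topological order.

- For $i\in p_1$, the value $\tilde X_i$ is determined by $b'$, $\omega$ and earlier values. We must take $s_i=\tilde X_i$.
- For $i\in p_2$, the value $X_i$ is determined by $b$, $\omega$ and earlier values. We must take $s_i=X_i$.
- For $i\notin p$, both values are determined and there is no constraint.

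These forced choices do give a solution. Let $X,\tilde X$ be the resulting vectors. Replacing each reward by its conditional mean proves (a). We have also shown that
$$\sum_s\mathbb P(X^s_p=\tilde X^s_p=s)=1.\tag{2}$$

(b) Write $\tilde X_P=\Phi_\omega(z)$. This map fixes the coordinates in $P\cap p$, because $\tilde X_p=X_p$ and $X_P=z$. For $i\in P\setminus p$, the coordinate $\Phi_\omega(z)_i$ depends on $z$ only through coordinates that precede $i$.

Compose independent copies of $\Phi_\omega$. By induction, after $q$ steps the first $q$ coordinates of $P\setminus p$ depend on $z$ only through $z_{P\cap p}$. Define $Qf(z)=\mathbb Ef(\Phi_\omega(z))$. It follows that $Q^{|P|}f$ is a function of $z_{P\cap p}$.

Let $f$ attain $D(P)$. By (a), $\|f-Qf\|_\infty\le\max_z|\theta_z|+2D(P)$. Since $Q$ does not increase the supremum norm,
$$D(P\cap p)\le D(P)+\|f-Q^{|P|}f\|_\infty\le D(P)+|P|\,\|f-Qf\|_\infty .$$

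(c) Let $G=8\Lambda$. If $G\sigma^2>1$, set $\hat\theta=0$, which suffices because $|\theta|\le1$.

Otherwise, for one round $(A,X,Y)$ of the first sample and one round $(\tilde A,\tilde X,\tilde Y)$ of the second, define
$$\psi=M_1M_2\sum_s\mathbf 1\{A\supseteq b\cup s_{p_1},\ \tilde A\supseteq b'\cup s_{p_2},\ X_p=\tilde X_p=s\},\qquad\phi=\psi\,(Y-\tilde Y).$$
Then $\mathbb E\phi=\theta$, and $\mathbb E\psi=1$ by (2). Given both actions and both vectors, $(Y-\tilde Y)^2$ has mean at most 3. So $\mathbb E[\psi(Y-\tilde Y)^2]\le3$ and $\mathbb E\phi^2\le3M_1M_2$.

Given the first round, only $s=X_p$ can contribute, so $\psi$ has conditional mean at most $M_1$. By Cauchy–Schwarz, $\mathbb E\big[\mathbb E[\phi\mid A,X,Y]^2\big]\le3M_1$. The symmetric bound is $3M_2$.

Split each sample into $G$ groups of size $n_i=\lfloor S_i/G\rfloor\ge S_i/(2G)$, and pair the groups. Within a pair of groups, average $\phi$ over all $n_1n_2$ pairs of rounds. This average has variance at most
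$$\frac{3M_1}{n_1}+\frac{3M_2}{n_2}+\frac{3M_1M_2}{n_1n_2}\le6G\sigma^2+3G^2\sigma^4\le9G\sigma^2 .$$
By Chebyshev's inequality, it lies within $6\sqrt G\sigma\le18\sqrt\Lambda\sigma$ of $\theta$ with probability at least $3/4$. Let $\hat\theta$ be the median of the $G$ independent averages. By Hoeffding's inequality, it fails with probability at most $e^{-G/8}$. ∎

**Proof of Lemma 3.3.** The set $\mathrm{Pa}_Y$ survives by Lemma 3.2(a), so pinned variables are parents. If $\mathrm{Pa}_Y=\emptyset$, the remaining claims are trivial.

Otherwise, apply Lemma 3.2(b) with $P=\mathrm{Pa}_Y$. Here $D(P)=0$ and $M_1,M_2\le N_j$. Each survivor therefore has
$$D(p)\le D(P\cap p)\le36j\sqrt{2\Lambda N_j/S}\le\varepsilon_j(S).$$
A variable outside $p$ has influence at most $2D(p)$. Finally, $g$ is at most the sum of the influences. ∎

**Proof of Theorem 3.4.** *Part 1.* Take $r_0=\mathbf 1\{x_1=1\}$. For $h\in\mathcal H_k$, let $r_h=\gamma$ on vectors matching $h$, and $r_h=r_0$ elsewhere. All these instances lie in $\mathcal E_{k,\gamma}$. The base has one parent and each alternative has $k\ge2$.

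The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-\mathrm{KL}_h}$. Hence $\gamma^2\mathbb E_0T_h/2\ge\log(1/(4\delta))$ for each $h$. Now apply (1), whose last expectation is the regret on the base instance.

*Part 2.* Let $S_0$ be the least power of two with $2\varepsilon_k(S_0)<\gamma$. The policy has three steps.

1. Run Fit$(k,S)$ for $S=1,2,4,\dots,S_0$, stopping when a variable $i$ is pinned. If none is pinned, output $\emptyset$ and play arbitrarily.
2. Run Fit once more with $\mathsf U_{\{i\}}$ in place of $\mathsf U$, with sample size $\lceil S_0/\rho\rceil$, and with only sets $P,p$ that contain $i$. Output the pinned variables.
3. Run UCB on the assignments to these variables.

The first two steps use at most $6S_0\le T$ rounds. Each Fit uses at most $(2n\ell)^{2k}$ probes, so all are accurate with probability at least $1-\delta/T$. Assume that they are.

If Step 1 pins nothing, Lemma 3.3 shows that there are no parents, and the regret is zero. Otherwise $i$ is a parent and $g\ge\gamma$. The last sample size satisfies $S=1$ or $g\le2k\varepsilon_k(S/2)$. Step 1 thus costs at most $4gS=O(k^4\Lambda N_k/\gamma)$.

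In Step 2 we have $M_1,M_2\le N_k/\rho$. The proof of Lemma 3.3 then shows that exactly the parents are pinned. This step costs $O(k^2\Lambda N_k/(\rho\gamma^2))$. Step 3 has expected regret $O(\sqrt{T\ell^k\log T})$. ∎

### A.3 Proofs of Section 4

Let $P_h$ be the law of $X$ when the action is drawn from $\mathsf U_h$, where $h$ has size $k$.

**Lemma A.3.** *Under the assumptions of Theorem 4.1, $\ell^k\le\sum_x\max_hP_h(x)\le V$.*

*Proof.* The $\ell^k$ patterns on one $k$-set give laws with disjoint supports, which proves the first inequality.

For the second, convexity lets us condition on the noises, so the mechanisms become deterministic. Say that $x$ *deviates* at $i$ if $x_i$ differs from the value its mechanism computes from the earlier coordinates of $x$. Exactly $\binom nd(\ell-1)^d$ vectors have $d$ deviations.

An action produces $x$ if and only if it agrees with $x$ and covers all its deviations. This requires $d\le m$. With $e=\max(k,d)$, the vectors with $d$ deviations therefore contribute at most
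$$v_d=\binom nd(\ell-1)^d\,\frac{\binom{n-e}{m-e}}{\binom{n-k}{m-k}\ell^{m-k}}.$$
For $d\ge k$, this equals $N_k\binom md(\ell-1)^d\ell^{-m}$. For $d<k$ we have $v_d\le v_k$, because $\binom nd(\ell-1)^d$ is nondecreasing for $d\le(1-1/\ell)(n+1)$. Summing over $d$ proves the claim. ∎

**Proof of Theorem 4.1.** Fix a pattern $h^*$ of size $k$ on which $r=\mu^*$. Consider a run with target $c$, and let $\bar\mu$ denote the mean reward of a round given the past.

If $c\le\mu^*$, sub-Gaussianity makes $1/w_{h^*}$ a supermartingale. By Ville's inequality, with probability at least $1-e^{-\Lambda}$ we have $w_{h^*}\ge e^{-\Lambda}$ throughout the run.

Let $\Psi=\sum_hw_h$. Given the past and $X$, a round multiplies $\Psi$ by a factor whose mean is at most
$$1+W\big(e^{\lambda(r(X)-c)+\lambda^2}-1\big)\le1+\eta(r(X)-c)+9\eta^2/W.$$
For $W\ge\eta$, this uses $\lambda\le1$ and $e^y\le1+y+2y^2$ for $|y|\le2$. For $W<\eta$, the left side is 1 and the right side is at least 1.

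Let $\nu$ be the normalized weights. Since $P_h$ is supported on vectors matching $h$, Lemma A.3 gives
$$\mathbb E[1/W\mid\text{past}]=\sum_x\frac{\sum_h\nu_hP_h(x)}{W(x)}\le\sum_x\max_hP_h(x)\le V.$$
Hence $\Psi\exp\big(-\sum(\eta(\bar\mu-c)+9\eta^2V)\big)$ is a supermartingale. Its initial value is at most $e^\Lambda$, so it stays below $e^{2\Lambda}$ with probability at least $1-e^{-\Lambda}$. When $c\le\mu^*$, combining this with $\Psi\ge w_{h^*}$ gives, at all times,
$$\sum(c-\bar\mu)\le3\Lambda/\eta+9\eta VT=12\sqrt{\Lambda VT}.$$

The differences $Y-\bar\mu$ are conditionally sub-Gaussian with variance proxy $5/4$. With probability at least $1-2e^{-\Lambda}$, their partial sums stay within $2\sqrt{\Lambda T}$ of zero. There are $O(\log T)$ runs and $e^{-\Lambda}\le1/T$, so all failures together add $O(\log T)$ to the regret. Assume none occurs.

A run with $c\le\mu^*$ is then never aborted. A completed run of length $\tau$ has $\tau\mu^*\ge\sum\bar\mu\ge\tau c-2Z$, so $\mu^*\ge c-|I|/4$. Thus $I$ always contains $\mu^*$.

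For each run in Step 2, summing over all rounds but the last gives
$$\sum(\mu^*-\bar\mu)\le\frac{8Z}{|I|}\cdot\frac{|I|}2+2Z=6Z.$$
The final run has $0\le\mu^*-c\le1/T$ and contributes at most $Z+1$. The total is $O(Z\log T)$. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 5.2 and Proposition 5.3.** Put $\Delta=8R_k/T\le1/2$.

*A common calculation.* Let $r_0$ have one parent and take the values $0$ and $\Delta$. Let $r_h=2\Delta$ on vectors matching $h$, and $r_h=r_0$ elsewhere. Suppose the alternatives lie in $\mathcal E_k$ and
$$\operatorname{avg}\mathbb E_0T_h\le R_1/(\Delta M)\quad\text{for some }M\ge1.$$
This average is then at most $T/8$. Lemma A.2 gives $2\Delta R_1/M>1/8$, that is,
$$R_1R_k\ge TM/128.\tag{3}$$

*(C2).* Take $r_0=\Delta\mathbf 1\{x_1=1\}$ and $\mathcal H=\mathcal H_k$. By (1), we may take $M=\kappa_kN_k/\rho$.

*(C3).* Take $r_0=\Delta\mathbf 1\{x_1=2\}$. Let $\mathcal H$ consist of the patterns of size $m$ on $\{2,\dots,n\}$ that avoid the value 1. The alternatives have $m+1$ parents.

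Only the action $h$ produces an outcome matching $h$, and it costs $\Delta$ in the base instance. So we may take $M=|\mathcal H|=(1-1/\rho)\kappa_mN_m$. The family $\mathcal H_m$ also allows $M=\kappa_mN_m/\rho$. One of these two values is at least $\kappa_mN_m/2$.

*(C1).* If $\kappa_kN_k<2$, use (3) with $M=1$ and $R_k\ge R_1$. Otherwise take $r_0=0$, and let $\mathcal H$ be all patterns of size $\min(k,m)$ that avoid the value 1. Let $r_h=\Delta$ on vectors matching $h$, and $0$ elsewhere. Then $\operatorname{avg}\mathbb E_0T_h\le T/(\kappa_kN_k)$. Lemma A.2 gives $T\Delta^2/(2\kappa_kN_k)>1/8$, as required.

*Blind policies.* Take $r_0=\Delta\mathbf 1\{x_1=2\}$ and the single pattern $h$ given by $x_1=\dots=x_k=3$. In the base instance, condition on which draws set $X_1=2$. The numbers of plays are then independent of the draws themselves. Each suboptimal draw extends $h$ with probability $N_k^{-1}/(1-N_1^{-1})\le2/N_k$. So (3) applies with $M=N_k/2$, which proves Proposition 5.3.

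*(C4).* For $n\le4$ the claim follows from (C1), so let $n\ge5$. We change the mechanisms. Unless intervened on, $X_1=1$, and every other variable equals 2 if $X_1=2$ and equals 1 otherwise.

Put $\epsilon=n/(20\sqrt T)$. By (C1), $\Delta\ge\sqrt{2\binom n3/T}\ge\epsilon$. Take $r_0=\epsilon\mathbf 1\{x_1=2\}$.

Let $\mathcal H$ consist of the patterns $h=(p,s)$ of size 3 on $\{2,\dots,n\}$ with all values at least 3. Then $|\mathcal H|=(\ell-2)^3\binom{n-1}3=\Omega(N_3)$. Define
$$r_h(x)=\begin{cases}2\Delta&\text{if }x_p=s,\\ \epsilon&\text{if at least two coordinates of }x_p\text{ equal }2,\\ 0&\text{otherwise.}\end{cases}$$
This instance has three parents. Only the action $h$ produces an outcome matching $h$, and it costs $\epsilon$ in the base instance. Hence
$$\operatorname{avg}\mathbb E_0T_h\le\min(T,R_1/\epsilon)/|\mathcal H|\le T/2.$$

If an action sets at most one variable of $p$, the other two report whether $X_1=2$, so $r_h(X)=r_0(X)$. An action contains at most three pairs of variables. It therefore sets two or more variables of $p$ for at most a fraction $18/((n-1)(n-2))\le48/n^2$ of $\mathcal H$. In those cases the means differ by at most $\epsilon$, unless the action is $h$. Lemma A.2 now gives
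$$\frac18<\frac{24T\epsilon^2}{n^2}+\frac{2\Delta^2R_1}{\epsilon|\mathcal H|}.$$
The first term is below $1/16$. So $R_1R_3^2=\Omega(T^{3/2}nN_3)$, and $n\ge\sqrt{N_2}/\ell$ finishes the proof. ∎

**Proof of Theorem 5.4.** In this proof, $\mathcal E_{m+1}$ stands for the class of all instances. It then suffices to treat $k\le K$. By (C1), $2^{K-1}\le N_K<T$, so powers of $K$ are absorbed by $\lesssim$.

**Lengths.** By (C1), $N_ku\le S\le t$ in each audit. Every probe in Fit has $M_1\ge N_1$, so nothing is rejected or pinned with sample size below $N_1$. Thus $t\ge\ell$ whenever a variable is stored. It follows that every audit lasts $\tilde O(t)$ rounds. An audit of Case II lasts $\tilde O(S)$ rounds.

**The good event.** Imagine interrupted subroutines being completed on independent extra rounds. We require the following.

1. All empirical means of $q$ plays, in Elim and in the choice of $v^-$, are within $\xi_q$ of their true means.
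2. The sum of $Y-\mu_a$ over any interval of the $T$ real rounds is at most $\sqrt{2\Lambda T}$ in absolute value.
3. If the instance lies in $\mathcal E_m$, all probes are accurate.
4. For each $k$ such that the instance lies in $\mathcal E_k$, every level-$k$ list contains an optimal action.

Each individual requirement in items 1–3 fails with probability at most $2e^{-\Lambda}$. We check the same for item 4, given that earlier probes were accurate.

- A draw in a full list is optimal with probability at least $1/N_k$. For $k=m+1$, this uses the existence of an optimal action of size $m$.
- Suppose $H$ is certified. If $|\mathrm{Pa}_Y|=k$, then $\mathrm{Pa}_Y$ was not rejected, so it meets $H$. Whether or not $|\mathrm{Pa}_Y|=k$, some $i\in H$ thus has $|\mathrm{Pa}_Y\cup\{i\}|\le k$. A draw from $\mathsf U_{\{i\}}$ is then optimal with probability at least $\rho/N_k$.
- In Case III with $k<m$, the same bound applies if $|\mathrm{Pa}_Y\cup\{i\}|\le k$. Otherwise $i\notin\mathrm{Pa}_Y$. A draw from $\mathsf U_{(i,v^+)}$ is then optimal with probability at least $1/(\ell^k\rho_2\cdots\rho_{k+1})\ge1/((k+1)N_k)$.

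Each list therefore fails with probability at most $e^{-\Lambda}$. There are at most $(2n\ell)^{O(K)}(\Lambda T)^{O(1)}$ requirements in total. For $C$ large, the good event has probability at least $1-1/T$. We work on it from now on. In particular, $\underline\mu\le\mu^*$ at all times.

**Claim.** *On $\mathcal E_j$, stage $j$ costs $\tilde O(B_j)$.*

Step 2 of the stage costs $\tilde O(\sqrt{TN_j})\lesssim B_j$ by Lemma A.1 and (C1). There are $\tilde O(1)$ audits, so it is enough to bound the cost of one.

An audit with $t=1$ lasts $\tilde O(1)$ rounds, so let $t\ge2$. The previous audit of the same pair $(j,k)$ had parameter $t/2$ and sample size at least $S/4$.

Since $\mathcal E_j\subseteq\mathcal E_k$, the list contains an optimal action. By Lemma A.1, each entry costs $\tilde O(T/B_k)$. A short list therefore costs $\tilde O(TN_k/(\rho B_k))\lesssim B_1$, by (C2). For $k\le m$, the bounds $S\le T$ and $S\le2N_kT^2/B_k^2$ also give
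$$\sqrt{SN_j}\le B_j,\qquad \sqrt{SN_k}/\rho\le2B_1.\tag{4}$$

*Case I.* The full list costs $\tilde O(TN_k/B_k)\lesssim B_1$, by (C3).

*Case II.* If a set was certified before this audit, only a short list is played.

Otherwise, the previous audit left unrejected some $k$-set $p$ disjoint from its set $H$. Lemma 3.3 gives $D(H)\lesssim\sqrt{N_j/S}$. With $d=\min(2,k-j)$, the probes of $p$ had
$$M_1=\ell^{j+d}\rho_{j+1}\cdots\rho_{j+d}\le N_k/\rho^2,\qquad M_2=N_{k-d}\le\max(N_j,N_k/\rho^2).$$
The first inequality uses $j\ge2$. Lemma 3.2(b) with $P=H$ now gives
$$g=2D(\emptyset)\lesssim\sqrt{(N_j+N_k/\rho^2)/S}.$$
The audit lasts $\tilde O(S)$ rounds, each costing at most $g$. By (4), it costs $\tilde O(B_j)$.

*Case III.* If no variable was stored before this audit, Lemma 3.3 gives $g\lesssim\sqrt{N_1/t}$. The whole audit then costs $\tilde O(\sqrt{tN_1})\lesssim B_1$.

Otherwise, the stored variable is the parent, and $r(x)=f(x_i)$ for some $f$. By Lemma A.1, finding $v^+$ costs $\tilde O(\sqrt{\ell t})$, and $\mu^*-f(v^+)\lesssim\sqrt{\ell/t}$. All rounds that set $X_i=v^+$ thus cost $\tilde O(B_1)$ together. This settles the case $k<m$, and the case in which $\{i\}$ was already certified.

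It remains to treat $k=m$ when the previous audit failed to certify $\{i\}$. Put $d=\min(2,m-1)$. Some probe of that audit did not reject, and it had $M_1\le3N_d$ and $M_2\le mN_{m-d}$. By Lemma 3.2(a), its value was $f(v^+)-f(v^-)\ge g-\tilde O(\sqrt{\ell/S})$, for the values $v^\pm$ of that audit. Therefore
$$g\lesssim\sqrt{N_d/t}+\sqrt{N_{m-d}/S}.$$
The rounds of the present audit not yet accounted for number $\tilde O(S)+\ell$, and $\ell\le B_1$. So it suffices to bound
$$gS\lesssim S\sqrt{N_d/t}+\sqrt{SN_{m-d}}.$$

- If $m=2$, both terms are at most $\sqrt{SN_1}\le B_1$.
- If $m\ge4$, both terms are at most $\sqrt{SN_{m-2}}\le\sqrt{SN_m}/\rho\le2B_1$.
- If $m=3$ and $S=1$, then $gS\le1$.
- If $m=3$ and $S\ge2$, then $S\le2N_3t^2/B_3^2$. The first term is at most $2T^{3/2}N_3\sqrt{N_2}/B_3^2\le2B_1$, by (C4). The second is $\sqrt{SN_1}\le B_1$.

This proves the Claim. Its hidden factor is at most a fixed power of $\Lambda$ and does not involve $\Gamma$. For $C$ large, stage $j$ therefore costs at most $(\Gamma-\sqrt{2\Lambda})B_j$ on $\mathcal E_j$.

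**Conclusion.** Fix an instance in $\mathcal E_k$. Suppose stage $k$ is reached. The Claim, item 2 of the good event, $\underline\mu\le\mu^*$ and $B_k\ge\sqrt T$ show that it is never interrupted. It costs $\tilde O(B_k)$.

Now consider a stage $j<k$. After its pass $t$, the level-$k$ audit guarantees
$$\mu^*-\underline\mu\le4\sqrt\Lambda\,B_k/t.$$
This follows from Lemma A.1 if $u\ge1$, and it is trivial if $u=0$. The first pass lasts $\tilde O(1)$ rounds, the pass after pass $t$ lasts $\tilde O(t)$ rounds, and the last pass has $t>T/2$. So the sum of $\mu^*-\underline\mu$ over the stage is $\tilde O(B_k)$.

Sum the identity
$$\mu^*-\mu_a=(\mu^*-\underline\mu)+(\underline\mu-Y)+(Y-\mu_a)$$
over all rounds of the stage except the last. The three sums are at most $\tilde O(B_k)$, $\Gamma B_j$ and $\sqrt{2\Lambda T}$ respectively. The stage thus costs $\tilde O(B_k)$.

There are at most $K$ stages, and the complement of the good event adds at most 1 to the expected regret. Hence $R_k=\tilde O(B_k)$. ∎
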